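# Determining the number of factors at the optimal strength under independent log-concave noise of unknown law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how weak a factor can be and still be counted. We consider panels with $N/T\to c\in(0,\infty)$, a bounded number of delocalised factors, and independent errors whose law is unknown and may differ between series. We first estimate the noise scores and the common component on a sequence of shrinking scales. We then construct an estimator of the number of factors which, with probability tending to one, does not overestimate under any such noise. For log-concave noise it is consistent once the weakest factor has strength $CN\delta_N^2$, where $\delta_N$ is the Hellinger resolution of the noise. When the series have comparable resolutions, this order is optimal even if the laws are known. For Gamma noise of shape $\gamma<2$ the optimal order is $N^{1-2/\gamma}$, far below the eigenvalue threshold $\sqrt c$. For standardised Gamma noise of shape 2, the exact threshold among estimators that do not overestimate is $\sqrt c/\log N$.

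## 1. Introduction

Factor models summarise a large panel by a few common variables, and their number has to be determined from the data. A criterion should not report factors that are absent. Subject to this, it should find factors that are as weak as possible. We measure strength by the eigenvalues $\theta_1\ge\dots\ge\theta_M$ of $\Lambda'\Lambda$, where $\Lambda$ is the loading matrix.

The criteria of Bai and Ng (2002) and Ahn and Horenstein (2013) are designed for strengths of order $N$, and Onatski (2010) allows slower divergence. Passemier et al. (2017) and Wang and Jiang (2022) reduce the overestimation of the Bai–Ng criteria by correcting the estimated noise variance. All these rules use the sample eigenvalues. With white noise of unit variance, a factor produces a separated eigenvalue only if $\theta>\sqrt c$ (Baik et al., 2005; Baik and Silverstein, 2006). For Gaussian noise, no invariant test is consistent below this value (Onatski et al., 2013).

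Non-Gaussian noise carries more information. Applying its score to every entry lowers the threshold to $\sqrt c/J$, where $J$ is the Fisher information. See Lesieur et al. (2015), Perry et al. (2018) and, for rectangular matrices of general rank, Jung et al. (2023). Montanari et al. (2018) show that the score can be learned from the data.

However, these sharp results assume a smooth density common to all entries, and a signal whose entries are small. They exclude pervasive factors. They also exclude uniform and exponential noise, and the Gamma(2,1) noise simulated by Wang and Jiang, for all of which $J=\infty$. Such laws allow unusually fast estimation of a single location parameter (Ibragimov and Has'minskii, 1981), and adaptive versions are given by Kao et al. (2024) and Compton and Valiant (2025). We know of no corresponding result for the number of factors.

Our contributions are as follows. They hold for independent errors and delocalised factors, as specified in Assumptions 1 and 2.

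First, we construct one estimator that is asymptotically free of overestimation for arbitrary, series-specific noise laws. It needs no moments or densities, and allows very strong and very weak factors together.

Second, for every log-concave law this estimator attains the best possible order of strength, with no logarithmic loss. Knowing the law would improve only the constant.

Third, among estimators free of overestimation, it attains the exact constant for log-concave laws with finite Fisher information and for Gamma(2,1) noise. The scales of the series are unknown and lie between two positive constants. For a common law of unit variance the results are these.

| Noise | Threshold for $\theta_M$ |
|---|---|
| Gaussian | $\sqrt c$ |
| Gamma, shape $\gamma>2$ | $(1-2/\gamma)\sqrt c$ |
| Gamma, shape $2$ | $\sqrt c/\log N$ |
| Gamma, shape $\gamma<2$ | of order $N^{1-2/\gamma}$ |
| Exponential or uniform | of order $1/N$ |

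The main difficulty is that the information lies on a very fine scale. With exponential noise, strong factors must be removed to an accuracy of order $1/N$ per entry, and only a bounded number of entries in each series are informative at that scale.

Several tools are borrowed. Monotone score projections come from Feng et al. (2024), and smoothed information from Gupta et al. (2022). Guédon and Vershynin (2016) used Grothendieck's inequality for sparse noise. Refinement on fresh entries is standard in matrix completion (Jain and Netrapalli, 2015), and our reconstruction formula is of the skeleton type (Goreinov et al., 1997). The lower bounds use the second moment method, as in Mossel et al. (2015) and Perry et al. (2018).

Section 2 estimates the noise scores and the common component. Section 3 gives the criteria and proves their consistency. Section 4 proves optimality, and Section 5 concludes.

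## 2. Estimation of the noise scores and the common component

### 2.1 The model and the information in the noise

We observe
$$X_{it}=\mu_i+L_{it}+e_{it},\qquad L=\Lambda F',\qquad i\le N,\ t\le T.$$
Here $\Lambda$ is $N\times M$ of rank $M\ge0$, and the factors are normalised by $F'\mathbf 1=0$ and $F'F/T=\mathbf I_M$. We treat $\Lambda$ and $F$ as fixed. Let $\lambda_i^2/N$ and $\tilde\lambda_t^2/T$ be the diagonal entries of the projections on the column spaces of $\Lambda$ and $F$.

**Assumption 1.** The $e_{it}$ are independent, and $e_{it}$ has law $\nu_i$. The $\nu_i$ are unknown and may depend on $N$.

**Assumption 2.** $N/T\to c\in(0,\infty)$, and for a constant $K\ge3$,
$$\max_{i,t}|L_{it}|\le N^K,\qquad \frac1N\sum_i e^{\lambda_i/K}\le2,\qquad \frac1T\sum_t e^{\tilde\lambda_t/K}\le2 .$$

This implies $M\le 2K^2$. The last two conditions hold with probability tending to one for a fixed number of Gaussian loadings and factors, if $K$ is large enough.

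The generalised model $\mathbf e_t=\sigma V^{1/2}\boldsymbol\xi_t$ of Wang and Jiang is covered when $V$ is diagonal and unknown. It is also covered when $V$ is known, by applying our results and assumptions to $V^{-1/2}X$. In the proofs we absorb $\mu_i$ into $\nu_i$. Constants $C,c_0>0$ may change from line to line. They depend only on $K$ and $c$, and on the noise law when a fixed law is specified.

For a law $\nu$, let $\nu^x$ be its translate by $x$. Put
$$H(x)=1-\int\sqrt{d\nu\,d\nu^x},\qquad \chi(x)=\int\frac{(d\nu^x-d\nu^{-x})^2}{2(d\nu^x+d\nu^{-x})}.$$
Factoring the numerator gives $H(2x)\le\chi(x)\le2H(2x)$. For log-concave $\nu$, the *resolution* $\delta_N(\nu)$ is the positive solution of $H(x)=(NT)^{-1/2}$.

We smooth with the kernel
$$\phi(x)=\tfrac32(1+|x|)^{-4},\qquad \phi_h=h^{-1}\phi(\cdot/h),$$
and write $w(x)=(1+|x|)^4$. The density $f=\nu*\phi_h$ satisfies
$$w(x/h)^{-1}\le f(y-x)/f(y)\le w(x/h),\qquad |f'/f|\le4/h. \tag{1}$$
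For bounded nondecreasing $g$, define
$$a(g)=\int f\,dg,\qquad d(g)=\int g^2f,\qquad \mathcal I(h)=\sup_g\frac{a(g)^2}{d(g)}=\sup_g\{2a(g)-d(g)\}.$$
Since $a(g)=-\int gf'$, the suprema are attained at the projection $g^*$ of $-f'/f$ on the cone of nondecreasing functions in $L^2(f)$. It satisfies
$$|g^*|\le4/h,\qquad a(g^*)=d(g^*)=\mathcal I(h).$$
These definitions also apply to finite measures. A subscript $i$ refers to $\nu_i$.

Let $e\sim\nu$ and $\zeta\sim\phi$ be independent. Because $dg\ge0$, (1) shows that
$$\frac{\partial_x\mathbb E\,g(e+x+h\zeta)}{a(g)}\quad\text{and}\quad\frac{\mathbb E\,g(e+x+h\zeta)^2}{d(g)}\quad\text{lie in }[\,w(x/h)^{-1},\,w(x/h)\,]. \tag{2}$$
Thus a monotone transformation responds almost linearly to shifts much smaller than $h$, whatever the law.

**Lemma 1.** *For every law, $h^2\mathcal I(h)\le CH(h)$. For every log-concave law, $H$ is nondecreasing on $[0,\infty)$, and*
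$$h^2\mathcal I(h)\ge c_0H(h),\qquad H(sx)\ge1-e^{-sH(x)}\quad(s\ge1). \tag{3}$$
*The constants are absolute.*

*Proof.* Smoothing does not increase the Hellinger distance. By (2) and the Cauchy–Schwarz inequality,
$$h\,a(g)/16\le\int g\,\{f(\cdot-h)-f\}\le5\sqrt{2d(g)H(h)}.$$
This proves the first claim.

Now let $\nu$ be log-concave. By Prékopa's theorem, $1-H$ is log-concave. It is even and equals one at zero. This gives monotonicity and $1-H(sx)\le(1-H(x))^s$.

The function $g=d(\nu^h-\nu^{-h})/d(\nu^h+\nu^{-h})$ has a nondecreasing version bounded by one. The nondecreasing function $x\mapsto\mathbb Eg(e+x)$ increases by $2\chi(h)$ over $[-h,h]$. Hence
$$a(g)\ge2\chi(h)\phi_h(h)\ge c_0\chi(h)/h.$$
The triangle inequality for the Hellinger distance gives
$$\{\mathbb Eg(e+x)^2\}^{1/2}\le\sqrt{2\chi(h)}+\sqrt{2H(x-h)}\le C(1+|x|/h)\sqrt{\chi(h)}.$$
Since $\phi$ has a second moment, $d(g)\le C\chi(h)$. Therefore $h^2\mathcal I(h)\ge c_0\chi(h)\ge c_0H(h)$. ∎

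The next lemma allows each series to learn its own score. It is essential that its error term contains no logarithm of the sample size.

**Lemma 2.** *Let $h=1$ and $\mathcal N=\sum_t\epsilon_t\delta_{R_t}$, a finite sum in which the pairs $(\epsilon_t,R_t)\in\{0,1\}\times\mathbb R$ are independent. Let $\mathcal P=\mathbb E\mathcal N$, $0<\omega<1$ and $x\ge1$. With probability at least $1-e^{-x}$, all nondecreasing $g$ with $|g|\le4$ satisfy*
$$|a_{\mathcal N}(g)-a_{\mathcal P}(g)|+|d_{\mathcal N}(g)-d_{\mathcal P}(g)|\le C\omega\{a_{\mathcal P}(g)+d_{\mathcal P}(g)\}+Cx\omega^{-2}.$$

*Proof.* Split atoms by independent uniform variables. Starting from the right, cut the line into cells of $\mathcal P$-mass one, the last possibly smaller. Apply Bernstein's inequality to each union of cells $k,\dots,l$, with failure probability $c_0e^{-x}l^{-4}$.

Every interval $S$ lies between two such unions, possibly empty, whose masses differ by at most two. So, with probability at least $1-e^{-x}/2$, all intervals satisfy
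$$|\mathcal N(S)-\mathcal P(S)|\le\omega\mathcal P(S)+C\omega^{-1}\{x+\mathcal P(S^+)^{1/3}\},$$
where $S^+$ is the smallest right half-line containing $S$. Here we bounded a logarithm by a cube root.

Write $f_{\mathcal P}=\mathcal P*\phi$ and $G_{\mathcal P}(y)=\int_y^\infty f_{\mathcal P}$. We have $\phi(u)=\int_0^\infty1_{\{|u|\le r\}}|\phi'(r)|dr$ and $|\phi'|\le4\phi$. Jensen's inequality therefore gives, pointwise,
$$|f_{\mathcal N}-f_{\mathcal P}|\le\omega f_{\mathcal P}+C\omega^{-1}(x+G_{\mathcal P}^{1/3}),\qquad |G_{\mathcal N}-G_{\mathcal P}|\le\omega G_{\mathcal P}+C\omega^{-1}(x+G_{\mathcal P}^{1/3}).$$

The positive part of $g$ equals $\int_0^41_{(y_s,\infty)}ds$ almost everywhere, for some $y_s\in[-\infty,\infty]$. For either measure,
$$a(g_+)=\int_0^4f(y_s)\,ds,\qquad d(g_+)=\int_0^42sG(y_s)\,ds.$$
Insert the pointwise bounds, and use Young's inequality
$$\omega^{-1}G^{1/3}\le\omega sG+\omega^{-2}s^{-1/2}.$$
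The last term is integrable over $s\in(0,4)$, so the claim holds for $g_+$. Reflection handles the negative part. ∎

### 2.2 A multiscale estimator of the common component

In this subsection inner products of vectors are averages over coordinates. Accordingly an $N\times T$ matrix acts by $(Bv)_i=T^{-1}\sum_tB_{it}v_t$. Its operator norm $\|B\|$ and its singular values are the usual ones divided by $\sqrt{NT}$. The singular values of $L$ are then $\sqrt{\theta_k/N}$.

Let $\|B\|_2$ be the root mean square entry and $\|B\|_\infty$ the largest absolute entry. Define
$$\|B\|_\square=\max_{x_i,y_t=\pm1}\frac1{NT}\sum_{i,t}B_{it}x_iy_t .$$
Define $\|B\|_G$ in the same way, with $x_iy_t$ replaced by the Euclidean inner product of unit vectors. This is a semidefinite programme (Alon and Naor, 2006). Grothendieck's inequality and the Riesz–Thorin theorem give
$$\|B\|_\square\le\|B\|_G\le2\|B\|_\square,\qquad\|B\|^2\le C\|B\|_\infty\|B\|_\square. \tag{4}$$
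We write $[\,\cdot\,]_b$ for entrywise clipping to $[-b,b]$.

A *stage* has a bandwidth $h$, an integer $\kappa$ and a current estimate $\hat L$. Put
$$R=X-\hat L,\qquad\omega=\kappa^{-20},\qquad p=\omega^6,\qquad\iota=\omega^{-12}/N,\qquad\tau=\omega^{7/5}.$$
A *batch* includes each entry not used so far, independently with probability $p$. The stage draws four batches.

**Step 1 (scores).** Form $\hat f_i=(pT)^{-1}\sum_t\phi_h(\cdot-R_{it})$, summing over row $i$ of the first batch. Let $\hat g_i$ and $\hat{\mathcal I}_i$ be its monotone score and information. Reject row $i$ if $h^2\hat{\mathcal I}_i<\iota$, and abort if more than $2e^{-\kappa^2}N$ rows are rejected. With independent $\zeta_{it}\sim\phi$, put
$$\psi_{it}=\hat g_i(R_{it}+h\zeta_{it})/\hat{\mathcal I}_i$$
in accepted rows, and $\psi_{it}=0$ in rejected rows.

**Step 2 (centring).** Let $m_i$ be the mean of $\psi_{it}$ over row $i$ of the second batch, or zero if that set is empty. Put $\Psi_{it}=(\psi_{it}-m_i)/p$ on the third batch and $\Psi_{it}=0$ elsewhere. Define $\Psi^\circ$ likewise from the fourth batch.

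**Step 3 (directions).** Let $W$ minimise $\|\Psi-W\|_G$ subject to $\|W\|_\infty\le4\omega h$. Let $\hat b$ be the vector of row means of $\hat L+W$, and put $\bar L=\hat L+W-\hat b\mathbf 1'$. Retain the singular triples $(s_k,u_k,v_k)$ of $\bar L$ with $s_k>2\tau h$.

**Step 4 (update).** Put
$$\alpha_{ik}=\langle\hat L_{i\cdot},v_k\rangle+\langle\Psi^\circ_{i\cdot},[v_k]_{\omega^{-1/2}}\rangle,\qquad\beta_{tk}=\langle\hat L_{\cdot t}-\hat b,u_k\rangle+\langle\Psi^\circ_{\cdot t},[u_k]_{\omega^{-1/2}}\rangle,$$
and $\tilde L_{it}=\sum_k\alpha_{ik}\beta_{tk}/s_k$. Replace $\hat L$ by $\hat L+[\tilde L-\hat L]_h$.

Let $\mathcal D=\{2^l:l\in\mathbb Z,\ |l|\le\lceil\log^2N\rceil\}$. For $h\in\mathcal D$, the *run* $(h,\kappa_0)$ starts from $\hat L=0$ with all entries unused. It performs the stages $(2^jh,\kappa_0+j)$ in decreasing order of $j$, from $2^jh=\max\mathcal D$ down to $j=0$.

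We track the error $D=L-\hat L$ through the following condition, which permits a few inaccurate rows and columns.

**Condition $\mathcal C(h,\kappa)$.** There are $r_i,q_t\in\{0\}\cup[1,\infty)$ such that
$$|D_{it}|\le h(\kappa^{-20}+r_i+q_t),\qquad\frac1N\sum_ir_i^{20}\le e^{-\kappa^2},\qquad\frac1T\sum_tq_t^{20}\le e^{-\kappa^2}.$$

**Lemma 3.** *There is an integer $\kappa_*=\kappa_*(K,c)$ with the following property for large $N$. Suppose that a stage with $\kappa_*\le\kappa\le3\log^2N$ starts under $\mathcal C(h,\kappa)$. Outside an event of probability $O(1/N)$:*

*(a) if it does not abort, it ends under $\mathcal C(h/2,\kappa-1)$;*

*(b) if $h^2\mathcal I_i(h)\ge2\iota$ for all $i$, it does not abort.*

*Proof.* Rescale so that $h=1$, and note that $(pT\iota)^{-1}\le C\omega^6$ and $\iota\le1$. The batches are chosen independently of the data. Given the past, the unused errors are therefore independent with their original laws, and we argue conditionally at each step.

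By Chernoff's bound, we may assume two facts about the batches. The used fraction of every row and column stays below $8\kappa p\le\omega$. Each batch also has at least $pT/2$ entries in each row.

*Scores.* Let $a,d$ refer to $f_i=\nu_i*\phi$, and $\hat a,\hat d$ to $\hat f_i$. We have
$$\mathbb E\hat f_i=T^{-1}\sum_{t\text{ unused}}f_i(\cdot-D_{it}).$$
By (1) this is at least $c_0(1+r_i)^{-4}f_i$. If $r_i=0$, it equals $(1+O(\omega))f_i$.

Let $x_i\ge1$ be the smallest value of $x$ for which the conclusion of Lemma 2 holds in row $i$. After division by $pT$, its additive error is $Cx_i\omega^4\iota$. If $r_i=0$ and $x_i\le\kappa^3$, it follows that
$$|\hat a-a|+|\hat d-d|\le C\omega(a+d+\iota)$$
uniformly in $g$. Taking $g=g^*$ shows that such a row is accepted when $\mathcal I_i(1)\ge2\iota$. Taking $g=\hat g_i$ shows that, when it is accepted,
$$a(\hat g_i)=(1+O(\omega))\hat{\mathcal I}_i,\qquad d(\hat g_i)=(1+O(\omega))\hat{\mathcal I}_i. \tag{5}$$

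For an arbitrary accepted row put $y_i=r_i+x_i$. The same argument gives $a(\hat g_i)+d(\hat g_i)\le Cy_i^5\hat{\mathcal I}_i$. Let $\bar\psi_i(x)=\mathbb E\hat g_i(e+x+\zeta)/\hat{\mathcal I}_i$ with $e\sim\nu_i$. By (2),
$$|\bar\psi_i(D_{it})-\bar\psi_i(0)|\le Cy_i^{10}(1+q_t)^5,\qquad\mathbb E\psi_{it}^2\le Cy_i^9(1+q_t)^4/\iota. \tag{6}$$
Also $|\psi_{it}|\le4/\iota$.

*Centring.* In an accepted row, consider $(pT)^{-1}\sum_t\{\psi_{it}-\bar\psi_i(0)\}$ over the second batch. By Bernstein's inequality, it is within $Cxy_i^{9/2}\omega^3$ of its mean with probability $1-e^{-x}$. Enlarge $x_i$, and with it $y_i$, so that this bound holds with $x=x_i$.

The $x_i$ are independent and $\mathbb P(x_i>x)\le2e^{-x}$. Chebyshev's inequality gives
$$\frac1N\sum_ix_i^{20}1_{\{x_i>\kappa^3\}}\le e^{-\kappa^2} \tag{7}$$
with probability at least $1-1/N$. In particular, (b) follows.

Assume now that the stage does not abort. Call a row *good* if it is accepted, $r_i=0$ and $x_i\le\kappa^3$. Call a column *good* if $q_t=0$. The fraction of other rows is at most $4e^{-\kappa^2}$, and
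$$\frac1N\sum_{i\text{ not good}}y_i^{20}\le C\kappa^{60}e^{-\kappa^2}\le\omega^4. \tag{8}$$

If both $i$ and $t$ are good, (2) and (5) give
$$\bar\psi_i(D_{it})-\bar\psi_i(0)=D_{it}+O(\omega^2).$$
Hence $b_i=\bar\psi_i(0)-m_i$ satisfies $|b_i|\le3\omega$ in good rows. In other accepted rows, $|\bar\psi_i(0)-m_i|\le Cy_i^{10}$. We set $b_i=0$ in all rows that are not good.

Put $D^*_{it}=D_{it}+b_i$ if both $i$ and $t$ are good, and $D^*_{it}=0$ otherwise. Then $\|D^*\|_\infty\le4\omega$. On good entries,
$$\mathbb E\Psi_{it}=D^*_{it}+O(\omega^2)+O(\omega)1_{\{\text{used}\}}.$$
The remaining entries are controlled by (6), (8) and the bound on $q_t$. Consequently
$$\operatorname{avg}|\mathbb E\Psi-D^*|\le C\omega^2,\qquad\operatorname{avg}\mathbb E\Psi^2\le\frac C{p\iota},\qquad\operatorname{avg}(D+b\mathbf 1'-D^*)^2\le C\omega^4. \tag{9}$$
The entrywise averages here may be over the whole array, any good row or any good column. Moreover $\|\Psi\|_\infty\le8/(p\iota)$. The same bounds hold for $\Psi^\circ$.

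*Directions.* Apply Bernstein's inequality to each of the $2^{N+T}$ pairs of sign vectors. Both the variance and the bound on a summand are at most $C\omega^6/T$. So $\|\Psi-\mathbb E\Psi\|_\square\le C\omega^3$ with probability at least $1-e^{-N}$.

Since $D^*$ is feasible in Step 3, (4) and (9) give $\|W-D^*\|_\square\le C\omega^2$, and then $\|W-D^*\|\le C\omega^{3/2}$. Thus $\|\hat L+W-L-b\mathbf 1'\|\le\tau$. As $L\mathbf 1=0$,
$$\|\bar L-L\|\le\tau,\qquad\|\hat b-b\|\le\tau. \tag{10}$$
At most $M$ triples are retained, and each $v_k$ is orthogonal to $\mathbf 1$.

*Update.* Clipping a unit vector at $\omega^{-1/2}$ changes it by at most $\omega^{1/2}$ in mean absolute value. In a good row, (9) therefore gives
$$\mathbb E\alpha_{ik}=(Lv_k)_i+O(\omega^{3/2}).$$
The variance is at most $C\omega^5$ and the summands are at most $C\omega^{11/2}$. A deviation above $\omega^2$ has probability at most $2e^{-c_0/\omega}$.

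The same argument and (10) apply to good columns. Write $L^*$ for the adjoint of $L$. Then, in Euclidean norm over $k$,
$$|(\alpha_{ik}-(Lv_k)_i)_k|\le\tau,\qquad|(\beta_{tk}-(L^*u_k)_t)_k|\le2\tau. \tag{11}$$
Failures of (11) are independent across rows, and independent across columns. As in (7), they affect a fraction at most $e^{-\kappa^2}$ of each.

Let $S$ be the inverse of $\bar L$ on the retained triples, so that $Su_k=v_k/s_k$ and $S$ vanishes on the orthogonal complement. Put $\Delta=\bar L-L$. Then
$$LSL=\bar LS\bar L-\Delta S\bar L-\bar LS\Delta+\Delta S\Delta.$$
Since $\|S\|\le1/(2\tau)$, we obtain $\|LSL-L\|\le6\tau$ and $\|LS\|,\|SL\|\le3/2$.

A vector $z$ in the column space of $L$ satisfies $|z_i|\le\lambda_i\|z\|$, and similarly for the row space. Also $(LSL)_{it}=\sum_k(Lv_k)_i(L^*u_k)_t/s_k$. Hence, wherever (11) holds,
$$|\tilde L_{it}-L_{it}|\le6\tau\lambda_i\tilde\lambda_t+\tfrac32\tau\tilde\lambda_t+3\tau\lambda_i+\tau.$$
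If also $\lambda_i,\tilde\lambda_t\le\kappa^3$, this is at most $C\kappa^6\tau=C\kappa^{-2}\omega\le\omega/2$. The update of such an entry is not clipped.

Call a row or column *exceptional* if it is not good, fails (11), or has $\lambda_i$ or $\tilde\lambda_t$ above $\kappa^3$. By Assumption 2, the exceptional fraction is at most $Ce^{-\kappa^2}$. Every new error is at most $1+\omega+r_i+q_t$, because of the clipping.

Take $2r_i+4$ and $2q_t+4$ as the new weights of exceptional rows and columns, and zero otherwise. Their average twentieth powers are at most $Ce^{-\kappa^2}\le e^{-(\kappa-1)^2}$. This proves (a). ∎

Call $h\in\mathcal D$ *admissible for $\kappa_0$* if
$$N(2^jh)^2\,\mathcal I_i(2^jh)\ge2(\kappa_0+j)^{240}\quad\text{for all }i\text{ and all }j\ge0\text{ with }2^jh\in\mathcal D. \tag{12}$$

**Proposition 1.** *Let Assumptions 1 and 2 hold and $\kappa_*\le\kappa_0\le\lceil\log N\rceil$. With probability $1-O(N^{-1}\log^4N)$, no run with admissible $h$ aborts, and every completed run satisfies $\mathcal C(h/2,\kappa_0-1)$. In particular, every completed run has $\|\hat L-L\|_2\le h$.*

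*Proof.* The condition holds at the first stage with $r_i=q_t=0$, because $\|L\|_\infty\le N^K$. Apply Lemma 3 successively, and take a union bound over the $O(\log^4N)$ stages of all runs. ∎

## 3. Estimation of the number of factors

### 3.1 A criterion with the optimal order

Perform the runs $(h,\kappa_*)$ for all $h\in\mathcal D$. Let $\hat h$ be the smallest bandwidth whose run is completed, and let $\hat L$ be its output. Define
$$PC_1(m)=\min_{\operatorname{rank}B\le m}\|\hat L-B\|_2^2+m\hat h^2,$$
and let $\hat M_1$ be its smallest minimiser. Put $\hat M_1=0$ if all runs abort. This has the form of a Bai–Ng criterion, with a penalty determined by the finest scale that the data support.

**Theorem 1.** *Let Assumptions 1 and 2 hold. The following statements hold with probability $1-O(N^{-1}\log^4N)$.*

*(i) For arbitrary noise laws, $\hat M_1\le M$.*

*(ii) If $h$ is admissible for $\kappa_*$ and $\theta_M>4Nh^2$, then $\hat M_1=M$.*

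*(iii) Suppose that the $\nu_i$ are log-concave and $\delta_N=\max_i\delta_N(\nu_i)\ge N^{-K}$. There is $C=C(K,c)$ such that $\hat M_1=M$ whenever*
$$\theta_M\ge CN\delta_N^2 .$$

*Proof.* The estimator counts the singular values of $\hat L$ above $\hat h$, in the normalisation of Section 2.2. By Proposition 1 and Weyl's inequality, they differ from those of $L$ by at most $\hat h$. This proves (i). In (ii) we have $\hat h\le h$ and $\sqrt{\theta_M/N}>2h$, so all $M$ are counted.

For (iii), let $h$ be the power of two in $[C_1\delta_N,2C_1\delta_N)$. If $M\ge1$ and $C$ is large relative to $C_1$, then $h\in\mathcal D$ and $\theta_M>4Nh^2$. By (3),
$$N(2^jh)^2\mathcal I_i(2^jh)\ge c_0\min\{N,C_12^j\}.$$
Since $j=O(\log^2N)$, this implies (12) once $C_1$ is a large enough constant. Now apply (ii). ∎

### 3.2 A criterion with the exact constant

From here on, $\|\cdot\|_{\rm op}$ and singular values have their usual unnormalised meaning. We consider a fixed variable $\xi$ of one of two types.

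* **Type A.** Its density is log-concave and absolutely continuous on $\mathbb R$, with finite Fisher information $J$. Put $J_N=J$.
* **Type B.** It has the law of $\{\mathrm{Gamma}(2,1)-2\}/\sqrt2$. Put $J_N=\log N$.

**Lemma 4.** *For either type and any sequence $h=N^{-1/2+o(1)}$,*
$$\mathcal I(h)\ge(1-o(1))J_N,\qquad\chi(h)\le(1+o(1))J_Nh^2 .$$

*Proof.* For type A, let $g$ be smooth, bounded and nondecreasing, with bounded derivative. Then $a(g)^2/d(g)\to\{\mathbb Eg'(\xi)\}^2/\mathbb Eg(\xi)^2$ as $h\to0$. The score is nondecreasing, so it is a mean square limit of such functions. This gives the first bound. The second follows from $H(x)\le Jx^2/8$.

For a density $f_0$ that is supported on $[0,\infty)$ and is smooth and positive on $(0,\infty)$, splitting the Hellinger integral at $x$ gives
$$2H(x)\le2\int_0^{2x}f_0+x^2\int_x^\infty\{(\sqrt{f_0})'\}^2. \tag{13}$$
For $f_0(y)=ye^{-y}$ this yields $\chi(h)\le2H(2h)\le h^2\{\log(1/h)+C\}$.

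For the same density take $g(y)=-1/\max(y,s)$, with $s=h\log(1/h)$. If $|x|\le\epsilon s$, then
$$\partial_x\mathbb Eg(e+x)=\int_s^\infty y^{-2}f_0(y-x)\,dy\ge(1-\epsilon-o(1))\log(1/s).$$
The derivative is nonnegative for all $x$, and $\phi_h$ gives mass $1-o(1)$ to this range. So $a(g)\ge(1-o(1))\log(1/h)$.

Next, $f_0(y-x)\le f_0(y)+|x|$ and $\int_0^uf_0\le u^2/2$. Hence
$$\mathbb Eg(e+x)^2\le\log(1/s)+C(1+|x|/s)^2,$$
and $d(g)\le(1+o(1))\log(1/h)$. Standardising multiplies the information by 2, and $2\log(1/h)\sim\log N$. ∎

The second estimator is defined as follows. Put $\ell=\lceil\log N\rceil$. Perform the run $(h,\ell)$, where $h$ is the power of two in $[\ell^{121}N^{-1/2},2\ell^{121}N^{-1/2})$.

Using two further batches with $p=\ell^{-120}$, compute $\hat{\mathcal I}_i$, $\psi_{it}$ and $m_i$ as in Steps 1 and 2, at the bandwidth $h_*=\ell^{300}N^{-1/2}$ and without rejection. Put $\hat M_2=0$ if the run aborts or some $\hat{\mathcal I}_i\notin[\ell^{-1},\ell^2]$. Otherwise form
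$$Y_{it}=\hat{\mathcal I}_i^{1/2}\{\hat L_{it}+1_{\{\text{unused}\}}(\psi_{it}-m_i)\},\qquad\Pi=\mathbf I_T-\mathbf 1\mathbf 1'/T.$$
Let $l_1\ge l_2\ge\cdots$ be the eigenvalues of $Y\Pi Y'/T$. Then $\hat M_2$ is the smallest minimiser of
$$PC_2(m)=\sum_{k>m}l_k+m\big(1+\sqrt{N/T}+1/\ell\big)^2 .$$

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) For arbitrary noise laws, $\mathbb P(\hat M_2>M)\to0$.*

*(ii) Let $\nu_i$ be the law of $\sigma_i\xi$, where $\xi$ is of type A or B and the $\sigma_i$ lie between two positive constants. Put $V=\operatorname{diag}(\sigma_i^2)$. If, for some $\eta>0$,*
$$\lambda_{\min}(\Lambda'V^{-1}\Lambda)\ge(1+\eta)\sqrt c/J_N,$$
*then $\mathbb P(\hat M_2=M)\to1$.*

We use the spectral universality theorem of Brailovskaya and van Handel (2024). Let $\mathcal X$ be a self-adjoint $n\times n$ matrix, equal to a deterministic matrix plus a sum $\mathcal Z$ of independent centred self-adjoint matrices of norm at most $R_0$. Put
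$$\sigma^2=\|\mathbb E\mathcal Z^2\|_{\rm op},\qquad\sigma_*^2=\sup_{|x|=|y|=1}\mathbb E|x^*\mathcal Zy|^2.$$
Consider a Gaussian matrix with the same mean and covariance as $\mathcal X$. With probability at least $1-ne^{-x}$, the Hausdorff distance between the two spectra is at most
$$C\big(\sigma_*x^{1/2}+R_0^{1/3}\sigma^{2/3}x^{2/3}+R_0x\big). \tag{14}$$

*Proof of Theorem 2.* All statements below hold with probability tending to one.

*Reduction to a matrix with white noise.* Suppose that $Y$ is formed. Since $\max(N,T)e^{-(\ell-1)^2}<1$, Proposition 1 forces $r_i=q_t=0$. Thus $\|D\|_\infty\le C\rho$, where $\rho=\ell^{101}N^{-1/2}$. The used fraction of each row and column is $O(\ell^{-119})$.

By (1), $\mathbb E\hat f_i=(1+O(\ell^{-119}))f_i$. Apply Lemma 2 at bandwidth $h_*$, with tolerance $\ell^{-119}$ and $x=2\ell$. In the original units its additive error is $O(\ell^{-241})$. Arguing as for (5), we get
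$$a(\hat g_i),\ d(\hat g_i),\ \mathcal I_i(h_*)=(1+O(\ell^{-119}))\,\hat{\mathcal I}_i \tag{15}$$
for all rows with $\max\{\hat{\mathcal I}_i,\mathcal I_i(h_*)\}\ge1/\ell$.

The variance of $\hat g_i$ under $f_i$ lies between $a(\hat g_i)^2/\mathcal I_i(h_*)$ and $d(\hat g_i)$, so it also satisfies (15). Bernstein's inequality gives $|b_i|\le C\rho$ for $b_i=\bar\psi_i(0)-m_i$.

Condition on the batches and put $\Gamma=\operatorname{diag}(\hat{\mathcal I}_i^{1/2})$. By (1), (2) and (15),
$$Y=\Gamma(L+b\mathbf 1'+B)+Z,\qquad|B_{it}|\le C\rho\big(\ell^{-119}+1_{\{\text{used}\}}\big).$$
The $Z_{it}$ are independent, centred and bounded by $C\sqrt N\ell^{-299}$. They vanish on used entries and have variance $1+O(\ell^{-119})$ elsewhere. Bounding row and column sums gives $\|\Gamma B\|_{\rm op}/\sqrt T=O(\ell^{-17})$. Therefore, in operator norm,
$$Y\Pi/\sqrt T=(\Gamma L+Z\Pi)/\sqrt T+O(\ell^{-17}). \tag{16}$$

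Let $G$ have independent standard normal entries. Multiplying them by the standard deviations of the $Z_{it}$ changes $G/\sqrt T$ by $O(\ell^{-50})$ in operator norm, by the Gaussian matrix series bound of Tropp (2012). Apply (14) with $x=2\ell$ to symmetric dilations. For any deterministic $L_0$, the dilations of
$$L_0+Z\Pi/\sqrt T\qquad\text{and}\qquad L_0+G\Pi/\sqrt T \tag{17}$$
have spectra within Hausdorff distance $O(\ell^{-50})$.

Taking $L_0=0$ gives $\|Z\Pi\|_{\rm op}/\sqrt T\le1+\sqrt{N/T}+o(1/\ell)$. As $\Gamma L$ has rank $M$, (16) proves (i).

*The matrix $Y$ is formed in case (ii).* Subadditivity of $\sqrt H$ and Lemma 1 give $x^2\mathcal I_i(x)\ge c_0\min(x^2,1)$ for all $x>0$. The left side of (12) is then at least $c_0\min(4^j\ell^{242},N)$. So the run is admissible.

Lemmas 1 and 4 give
$$(1-o(1))J_N/\sigma_i^2\le\mathcal I_i(h_*)\le CJ_N.$$
By (15), $Y$ is formed. Moreover, the nonzero squared singular values of $\Gamma L/\sqrt T$ are at least $(1+\eta/2)\sqrt c$.

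*The Gaussian matrix.* Let $L_0=L_0\Pi$ have rank $M$ and singular values $s_k$ with $s_k^2\ge(1+\eta/2)\sqrt c$. They need not be bounded above. Let $\mathcal L$ and $\mathcal G$ be the dilations of $L_0$ and $G\Pi/\sqrt T$.

For fixed $z>1+\sqrt c$, the matrix $\mathcal R=(z-\mathcal G)^{-1}$ is positive definite. By Sylvester's law of inertia, the number of eigenvalues of $\mathcal L+\mathcal G$ above $z$ equals the number of eigenvalues of $\mathcal R^{1/2}\mathcal L\mathcal R^{1/2}$ above one.

By rotation invariance and the Marčenko–Pastur law, the compression of $\mathcal R$ to the range of $\mathcal L$ converges to $\operatorname{diag}(\varphi_1(z)\mathbf I_M,\varphi_2(z)\mathbf I_M)$. The product $\varphi_1\varphi_2$ is the $D$-transform of Benaych-Georges and Nadakuditi (2012), and tends to $1/\sqrt c$ as $z\downarrow1+\sqrt c$.

By Ostrowski's theorem on congruences, the positive eigenvalues in question are $(1+o(1))s_k\sqrt{\varphi_1\varphi_2}$, uniformly in the $s_k$. Hence there are $1+\sqrt c<z_1<z_2$, depending only on $c$ and $\eta$, such that the Gaussian matrix in (17) has no singular value in $[z_1,z_2]$.

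*Counting.* For $0\le s\le3z_2$, obtain $L_s$ from $\Gamma L/\sqrt T$ by replacing each of its $M$ singular values $s_k$ with $\max(s_k,s)$. The $M$th singular value of $L_s+Z\Pi/\sqrt T$ is 1-Lipschitz in $s$. By Weyl's inequality it exceeds $z_2$ at $s=3z_2$.

Apply the comparison (17) on a fixed grid of mesh $(z_2-z_1)/4$. This singular value cannot cross the gap, so it is at least $z_2-o(1)$ at $s=0$. With (16), this proves (ii). ∎

Our final estimator is
$$\hat M=\max(\hat M_1,\hat M_2).$$
It does not overestimate asymptotically, and it is consistent whenever either theorem applies. It uses no knowledge of the noise laws or scales.

## 4. Optimality and examples

Call an estimator *valid* if it equals zero with probability tending to one under every sequence of models satisfying Assumption 1 with $M=0$. The estimator $\hat M$ is valid.

**Theorem 3.** *Let $N/T\to c$, and let the $\nu_i$ be arbitrary.*

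*(i) Suppose that $T\sum_i\chi_i(\delta_i)^2\le1-\eta$ for some $\eta>0$ and numbers $\delta_i>0$. For every valid estimator there are signs $u_i,v_t$, with $T^{-1}\sum_tv_t\to0$, such that it returns zero with probability tending to one under*
$$X_{it}=\delta_iu_iv_t+e_{it}.$$

*(ii) Suppose that $0<\delta\le N$ and $\sqrt{NT}\max_i\chi_i(\delta)\le1/4$. Consider the models satisfying Assumption 2 with $M\in\{1,2\}$ and $\theta_M\ge N\delta^2/3$. Every estimator, even one that knows the $\nu_i$, has error probability at least $2/5-o(1)$ on one of them.*

*Proof.* Let $\mathbb Q$ be the law of $X_{it}=\delta_is_{it}+e_{it}$, with independent uniform signs $s_{it}$. This is a model with $M=0$ satisfying Assumption 1. Let $\mathbb P_1$ be the law with $s_{it}=u_iv_t$, where the $u_i,v_t$ are independent uniform signs.

Given its sign, one entry has likelihood ratio $1+s_{it}g_i(X_{it})$ with respect to $\mathbb Q$, where
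$$g_i=d(\nu_i^{\delta_i}-\nu_i^{-\delta_i})/d(\nu_i^{\delta_i}+\nu_i^{-\delta_i}).$$
Under $\mathbb Q$, $g_i$ has mean zero and variance $\chi_i=\chi_i(\delta_i)$. Products of independent uniform signs are again uniform signs. Therefore
$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P_1}{d\mathbb Q}\Big)^2=\mathbb E\prod_{i,t}(1+\chi_iu_iv_t)\le\mathbb E\exp\Big\{\frac T2\Big(\sum_i\chi_iu_i\Big)^2\Big\}\le\Big(1-T\sum_i\chi_i^2\Big)^{-1/2}. \tag{18}$$
In case (i), an event of vanishing $\mathbb Q$-probability thus has vanishing $\mathbb P_1$-probability. Averaging over $u,v$ gives the required signs.

For (ii), take $\delta_i=\delta$. Define $\mathbb P_2$ by splitting the rows into halves and using an independent vector $v$ in each half. Apply (18) to each half and multiply. Both $\mathbb P_1$ and $\mathbb P_2$ then have chi-squared distance at most $(15/16)^{-1/2}-1$ from $\mathbb Q$. So their total variation distance is below $1/5$.

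Centre and normalise the factors. With probability tending to one, the two constructions have one and two factors respectively, all strengths exceed $N\delta^2/3$, and $\lambda_i,\tilde\lambda_t\le\sqrt2+o(1)$. Assumption 2 then holds, and the claim follows. ∎

**Corollary 1.** *Consider the models of Assumptions 1 and 2 with a fixed noise law common to all series.*

*(i) For a log-concave law, the smallest strength at which factors can be counted uniformly consistently has order $N\delta_N^2$. For a Gamma law of shape $0<\gamma<2$, it has order $N^{1-2/\gamma}$. These orders are the same whether the law is known or not, and $\hat M$ attains them.*

*(ii) For a law of type A or B and any $0<\eta<1$, $\hat M$ is consistent when $\theta_M\ge(1+\eta)\sqrt c/J_N$. No valid estimator is uniformly consistent over $\theta_M\ge(1-\eta)\sqrt c/J_N$.*

*Proof.* For a log-concave law, (3) gives $16H(\delta_N/16)\le2(NT)^{-1/2}$. Theorem 3(ii) therefore applies with $\delta=\delta_N/32$. For a fixed law, (3) also gives $H(x)\le Cx$, so $\delta_N\ge c_0/N$ and Theorem 1(iii) applies.

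For a Gamma law of shape $\gamma<2$, (13) gives $H(x)\le Cx^\gamma$. So Theorem 3(ii) applies with $\delta=c_0N^{-1/\gamma}$. Conversely, put the endpoint at zero and take $g=-1_{(-\infty,0)}$. Then
$$a(g)\ge c_0h^{-1}\min(h^\gamma,1),\qquad d(g)\le C\min(h^\gamma,1).$$
Thus $h^2\mathcal I(h)\ge c_0\min(h^\gamma,1)$. A power of two of order $N^{-1/\gamma}$ is admissible, and Theorem 1(ii) applies.

For (ii), use Theorem 2, and Theorem 3(i) with $N\delta_i^2=(1-\eta/2)\sqrt c/J_N$. By Lemma 4,
$$\sqrt{NT}\,\chi(\delta_i)\le1-\eta/2+o(1),$$
as that theorem requires. ∎

This gives the table in the Introduction. Indeed, $H(x)\asymp x$ near zero for uniform noise, and $J=\gamma/(\gamma-2)$ for standardised Gamma noise with $\gamma>2$.

We finally show that the restriction on cross-sectional dependence cannot simply be dropped.

**Proposition 2.** *Let $c\ge8$ and $0<\varepsilon<1$. Let $\mathbf e_t=A\boldsymbol\xi_t$, where the $\xi_{it}$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment. Suppose that an estimator returns zero with probability tending to one when $M=0$, uniformly over $\|A-\mathbf I\|_{\rm op}\le\varepsilon$. Then it does so for some sequence of such $A$ and one-factor models satisfying Assumption 2 with $\theta_1\to\varepsilon^2/40$.*

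*Proof.* Split the rows into halves, with innovations $\Xi_1$ and $\Xi_2$. Take
$$A=\begin{pmatrix}\mathbf I&0\\ \Delta&\mathbf I\end{pmatrix},$$
where $\Delta$ has independent $\mathcal N(0,\varepsilon^2/(4N))$ entries. Then $\|\Delta\|_{\rm op}\le\varepsilon$ with probability tending to one.

Given $\Xi_1$, the rows of $\Delta\Xi_1$ are independent Gaussian vectors with covariance $\varepsilon^2\Xi_1'\Xi_1/(4N)$. By Bai and Yin (1993), its smallest eigenvalue tends to $\varepsilon^2(2^{-1/2}-c^{-1/2})^2/4$. This exceeds $s^2=\varepsilon^2/40$.

Place the signal $\delta u_iv_t$ on the second half, with random signs and $\delta^2=2s^2/N$. Outside an event of vanishing probability, the data are a randomisation of this signal plus independent $\mathcal N(0,s^2)$ noise. The same randomisation applies without the signal.

For Gaussian noise, the calculation in (18) applies with $\chi_i$ replaced by $\delta^2/s^2$. It bounds the second moment by $(1-2/c+o(1))^{-1/2}$. Contiguity and averaging finish the proof. ∎

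## 5. Conclusion

For delocalised factors and a common log-concave noise law, the strength needed to count factors is determined, up to a constant, by the Hellinger resolution of that law. One estimator attains it without knowing the law, and it avoids overestimation for arbitrary independent noise whose law is constant over time within each series. Among valid estimators it also attains the exact constant for types A and B.

The estimator is randomised and uses only isotonic projections, semidefinite programmes and singular value decompositions. Its tuning exponents were chosen for the proofs and are far too large for practical sample sizes, so we make no finite-sample claim. The exact constant for Gamma shapes below two remains open. So does the threshold under serial dependence, or under cross-sectional dependence that is only partly known.
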